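# The maximal deviation over all group sizes of estimators of the spectral measure and the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group estimators of the spectral measure and the tail index of a regularly varying distribution depend on a group size $m$. We find the limit law of their largest standardized deviation over all $m$. For the spectral measure and a sample of size $N$, this deviation equals
$$\sqrt{(3-4\log 2)\log N}+\sqrt{(4\log 2-2)\log\log N}+o_P(1).$$
It has Gumbel fluctuations and is attained at $m=N^{1/2+o(1)}$, with a Laplace limit law for the location. Over a bounded range of $\log m$, the limit is instead the maximum of a differentiable Gaussian process. We deduce confidence intervals that hold simultaneously in $m$ with asymptotically exact level.

*AMS Classifications:* 60G70, 60F05, 62G15, 62G32.

*Key words and phrases:* regular variation, spectral measure, block maxima, Darling–Erdős theorem, simultaneous confidence intervals.

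## 1 Introduction

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ and put $G(x)=\mathbf P\{\|\xi\|>x\}$. The law of $\xi$ is regularly varying, with tail index $\alpha>0$ and normalized spectral measure $\tilde\sigma$, if
$$\frac{G(yx)}{G(x)}\to y^{-\alpha},\qquad \mathbf P\Big\{\frac{\xi}{\|\xi\|}\in B\ \Big|\ \|\xi\|>x\Big\}\to\tilde\sigma(B)\qquad(x\to\infty)\tag{1.1}$$
for all $y>0$ and all Borel subsets $B$ of the unit sphere with $\tilde\sigma(\partial B)=0$. We assume throughout that (1.1) holds and that $\|\xi\|$ has no atoms.

The group method of Davydov, Paulauskas and Račkauskas [9, 10, 14] estimates $\tilde\sigma$ and $\alpha$ from the two longest vectors of each group. For a finite index set $I$, call these vectors $\xi_I^{(1)}$ and $\xi_I^{(2)}$. We treat two statistics at once, and attach to each a limiting mean $\mu$, a limiting variance $v^2$ and an exponent $p$.

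**(S)** For a set $B$ with $\tilde\sigma(\partial B)=0$ and $0<\tilde\sigma(B)<1$,
$$H(I)=\mathbf 1_B\big(\xi_I^{(1)}/\|\xi_I^{(1)}\|\big),\qquad \mu=\tilde\sigma(B),\qquad v^2=\mu(1-\mu),\qquad p=0 .$$

**(T)** For the tail index,
$$H(I)=\frac{\|\xi_I^{(2)}\|}{\|\xi_I^{(1)}\|},\qquad \mu=\frac{\alpha}{\alpha+1},\qquad v^2=\frac{\alpha}{(\alpha+1)^2(\alpha+2)},\qquad p=\frac1\alpha .$$

We set $H(I)=0$ if $|I|<2$. Write $(i,j]=\{i+1,\dots,j\}$ and $\mu_m=\mathbf EH((0,m])$. For a sample of size $N$, a group size $2\le m\le N$ and $n=[N/m]$, the estimator of $\mu$ and its standardized deviation are
$$\hat\mu_{N,m}=\frac1n\sum_{i=1}^nH\big(((i-1)m,im]\big),\qquad Z_m=\frac{\sqrt n\,(\hat\mu_{N,m}-\mu_m)}{v}.\tag{1.2}$$

For one group size fixed in advance, asymptotic normality is due to Paulauskas [14] in case (T). In case (S), Liu extended a result of [9] as follows.

**Theorem A** ([13, Theorem 3.2]). *Suppose that, for some $\beta>\alpha$ and all continuity sets $B$ of the unnormalized spectral measure $\sigma$,*
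$$\mathbf P\{\xi/\|\xi\|\in B,\ \|\xi\|>x\}=\sigma(B)x^{-\alpha}+Cx^{-\beta}+o(x^{-\beta}).$$
*Let $\zeta=\min(1,(\beta-\alpha)/\alpha)$ and $m\sim N^{1/(1+2\zeta)+\varepsilon}$ with $\varepsilon>0$ small. Then the studentized estimator of $\tilde\sigma(B)$ is asymptotically standard normal.*

Figure 1 of [13] plots both estimators, averaged over fifty samples, against the exponent $\log m/\log N$. Someone who has a single sample sees a single curve, and may choose $m$ after looking at it. This raises the question studied here: **how far does the whole curve stray from its mean, and at which group size?**

Under a logarithmic rate of convergence in (1.1), we prove in case (S) that
$$\max_{2\le m\le N}|Z_m|=\sqrt{(3-4\log2)\log N}+\sqrt{(4\log2-2)\log\log N}+o_P(1).\tag{1.3}$$
We also find the joint limit law of the remainder and the maximizer. The worst group sizes lie near $\sqrt N$, which was the original choice in [9, 10]. Case (T) is the same with other constants.

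**Example 1.** Suppose that the norm and the direction of $\xi$ are independent, so that $\mu_m=\tilde\sigma(B)$ for every $m$. The threshold estimator, based on the $k$ longest vectors of the whole sample, is then a mean of $k$ i.i.d. Bernoulli variables. By the Darling–Erdős theorem [8], its largest standardized error over $k$ is asymptotic to $\sqrt{2\log\log N}$. By (1.3), that of the group estimator has the larger order $\sqrt{\log N}$.

The closest earlier work concerns sliding blocks, studied for the extremal index by Robert, Segers and Ferro [15]. Bücher and Segers [4] computed asymptotic variances for sliding block maxima. They also observed in simulations that disjoint blocks give rougher trajectories in $m$. Zou, Volgushev and Bücher [16] proved a functional central limit theorem for sliding blocks, with block sizes in a bounded ratio to one another. They, and Drees and Neblung [11], showed that sliding does not increase the asymptotic variance. At a single block size, Bücher and Haufs [3] treated the two largest values of sliding blocks, and Chen and Kulik [5] expanded the difference between disjoint and sliding blocks in the threshold framework. These papers allow serial dependence, which we do not. We know of no published limit law for the maximum over the sizes of disjoint blocks, even for i.i.d. data.

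Two ideas used below come from elsewhere. Two sets share their top element with probability $|I\cap J|/|I\cup J|$, which is the basis of Broder's min-hashing [2]. A common Gaussian component dominates the fluctuations of a maximum of equally correlated variables, as noted by Berman [1]. Our Gaussian approximations rest on [6, 7].

Section 2 shows that the curve $m\mapsto Z_m$ oscillates across a tube of deterministic width around its sliding version. Section 3 derives the limit laws. The longer proofs are collected in Section 4.

## 2 The envelope of estimators

This section needs no second-order condition. We measure the error in (1.1), in cases (S) and (T) respectively, by
$$e(x)=\big|\mathbf P\{\xi/\|\xi\|\in B\mid\|\xi\|>x\}-\mu\big|,\qquad e(x)=\sup_{y\ge1}\Big|\frac{G(yx)}{G(x)}-y^{-\alpha}\Big| .$$
In both cases $e(x)\to0$, so
$$r_m=m^{-1/2}+\sup\{e(x):G(x)\le m^{-1/2}\}$$
decreases to zero. Put $K(I,J)=v^{-2}\operatorname{Cov}(H(I),H(J))$ and
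$$\rho(I,J)=\frac{|I\cap J|^2}{|I\cup J|^2}+2|I\cap J|\int_0^1z^{1+p}\left\{\frac{|I\setminus J|\,|J|}{(|J|+z|I\setminus J|)^3}+\frac{|J\setminus I|\,|I|}{(|I|+z|J\setminus I|)^3}\right\}dz .\tag{2.1}$$
We use the same formula for real intervals, with $|\cdot|$ denoting length. Since $\int_0^1z(k+az)^{-3}dz=1/(2k(k+a)^2)$, we have
$$\frac{|I\cap J|^2}{|I\cup J|^2}\le\rho(I,J)\le\frac{|I\cap J|}{|I\cup J|},\tag{2.2}$$
with equality on the right when $p=0$.

**Lemma 2.1.** *If $|I|,|J|\ge m\ge2$, then $|K(I,J)-\rho(I,J)|\le Cr_m$.*

The sliding version of $Z_m$ is
$$W_m=\frac1{v\sqrt{Nm}}\sum_{j=0}^{N-m}\big\{H((j,j+m])-\mu_m\big\}.$$
Sorting the terms by $j$ modulo $m$ expresses $W_m$ as an average of $m$ normalized sums of independent variables. Hoeffding's lemma and Jensen's inequality therefore give
$$\mathbf Ee^{tZ_m}\le e^{t^2/(8v^2)},\qquad \mathbf Ee^{tW_m}\le e^{t^2/(8v^2)}\qquad(t\in\mathbb R).\tag{2.3}$$

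Define
$$R(s)=\int_{\mathbb R}\rho\big([0,e^{-s/2}],[t,t+e^{s/2}]\big)\,dt,\qquad w^2=R(0),\qquad\gamma^2=1-w^2 .$$
With the i.i.d. sequence extended to all integer indices, the counterparts of $w$ and $\gamma$ at group size $k$ are given by
$$c_k(j)=K((0,k],(j,j+k]),\qquad w_k^2=\frac1k\sum_{|j|<k}c_k(j),\qquad\gamma_k^2=c_k(0)-w_k^2 .$$

**Proposition 2.2.** *We have $0<w<1$ and $\gamma_k^2=\gamma^2+O(r_k)$. For $2\le k\le k'\le N$,*
$$\big|\operatorname{Cov}(W_k,W_{k'})-R(\log(k'/k))\big|\le C(r_k+k'/N)^{1/2}.\tag{2.4}$$
*The function $R$ is the covariance of a centred stationary Gaussian process $X$ with continuous paths. It satisfies $0\le R(s)\le e^{-|s|/2}$, and $R(s)=w^2-\lambda s^2/2+O(|s|^3)$ near zero for some $\lambda>0$. In case (S),*
$$R(s)=2\cosh(s/2)\big\{2\log(1+e^{-|s|})-e^{-|s|}\big\},$$
$$w^2=4\log2-2,\qquad\gamma^2=3-4\log2,\qquad\lambda=\tfrac32-\log2 .$$

We now cut the range of group sizes into narrow windows. Let $m_0=m_0(N)\in[1,N]$ be arbitrary. For $j\in\mathbb Z$ set
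$$\delta=(\log N)^{-4},\qquad s_j=j\delta,\qquad k_j=\lceil m_0e^{s_j}\rceil,\qquad\Delta_j=\{m:k_j\le m<k_{j+1}\},$$
and write
$$h_m=\sqrt{2\log\min(m,N/m)} .$$

**Theorem 2.3.** *Let $0<\varepsilon<1/2$. There is a constant $C$ such that, with probability tending to one,*
$$\Big|\max_{m\in\Delta_j}\pm(Z_m-W_{k_j})-\gamma_{k_j}h_{k_j}\Big|\le C\,\frac{\log\log N}{\sqrt{\log N}}$$
*for both signs and all $j$ with $N^\varepsilon\le k_j\le N^{1-\varepsilon}$.*

**Remark 1.** Increasing the group size by a fraction $(\log N)^{-4}$ of its value is thus enough to move the estimator by an unbounded number of standard errors, in either direction. In particular, the functional limit theorem of [16] has no analogue for the estimators (1.2).

A rough bound suffices for the remaining group sizes.

**Lemma 2.4.** *Let $0<\varepsilon<1/2$. With probability tending to one, $|Z_m|\le4v^{-1}\sqrt{\varepsilon\log N}$ for all $m\le N^\varepsilon$ and all $m\ge N^{1-\varepsilon}$.*

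**Corollary 2.5.** *As $N\to\infty$, $\ \max_{2\le m\le N}|Z_m|/\sqrt{\log N}\to\gamma$ in probability.*

*Proof.* Take $m_0=\sqrt N$, and take $\varepsilon$ so small that $4\sqrt\varepsilon<\gamma v$. Apply Lemma 2.4 with $\varepsilon$ and Theorem 2.3 with $\varepsilon/2$. There are $O(\log^5N)$ windows, so $\max_j|W_{k_j}|=O_P(\sqrt{\log\log N})$ by (2.3). Finally, $\gamma_{k_j}\to\gamma$ uniformly and $\max_jh_{k_j}\sim\sqrt{\log N}$. $\square$

## 3 The limit law of the maximal deviation

From now on we assume that
$$e(x)=o\big((\log x\,\log\log x)^{-1/2}\big)\qquad(x\to\infty).\tag{3.1}$$
This is much weaker than the second-order conditions of [13, 14]. In case (T) it allows, for instance, $G(x)=Cx^{-\alpha}(\log x)^{\kappa}$ for large $x$, with any real $\kappa$.

Once the half-width $\gamma h_m$ of the tube is subtracted, only the process $X$ remains.

**Theorem 3.1.** *Let $\varepsilon>0$, and let $m_0,m_1$ depend on $N$ with $N^\varepsilon\le m_0$ and $e^\delta m_0\le m_1\le N^{1-\varepsilon}$. Then*
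$$\sup_y\Big|\mathbf P\Big\{\max_{m_0\le m\le m_1}\big(|Z_m|-\gamma h_m\big)\le y\Big\}-\mathbf P\Big\{\max_{0\le s\le\log(m_1/m_0)}|X(s)|\le y\Big\}\Big|\to0 .$$

**Remark 2.** For example,
$$\max_{m_0\le m\le2m_0}|Z_m|-\gamma h_{m_0}\ \Rightarrow\ \max_{0\le s\le\log2}|X(s)|.$$
The centring tends to infinity, but no rescaling is needed and the limit is not a Gumbel law.

On a long range, the variation of $h_m$ competes with the extremes of $X$. Fix $0\le a_1<a_2\le1$ and let
$$\mathcal M=\{m\ge2:N^{a_1}\le m\le N^{a_2}\}.$$
Let $a$ be the point of $[a_1,a_2]$ nearest to $1/2$, and put
$$(E,\nu)=\begin{cases}(\mathbb R,\,2)&\text{if }a_1<a<a_2,\\ ([0,\infty),\,1)&\text{if }a=a_1,\\ ((-\infty,0],\,1)&\text{if }a=a_2.\end{cases}$$
The normalizing quantities are
$$\ell=2\min(a,1-a)\log N,\qquad T=\frac w\gamma\sqrt{\frac{\ell}{\log\ell}},$$
$$u_N(x)=\sqrt{\log\ell}+\frac1{\sqrt{\log\ell}}\Big(x-\frac12\log\log\ell+\log\frac{\nu\sqrt\lambda}{\pi\gamma}\Big).$$

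**Theorem 3.2.** *Let $\hat m$ maximize $|Z_m|$ over $\mathcal M$. For every $x\in\mathbb R$ and every interval $A\subset E$,*
$$\mathbf P\Big\{\max_{m\in\mathcal M}|Z_m|\le\gamma\sqrt\ell+w\,u_N(x),\ \ \frac1T\log\frac{\hat m}{N^a}\in A\Big\}\to\exp(-e^{-x})\cdot\frac1\nu\int_Ae^{-|t|}\,dt .$$

For the full range $2\le m\le N$ we have $a=1/2$, $\ell=\log N$ and $\nu=2$, and (1.3) follows.

**Corollary 3.3.** *Suppose that $e(x)=O(G(x)^\zeta)$ for some $\zeta>0$, and that $a_1>1/(1+2\zeta)$. Let $\hat v$ be the plug-in estimator of $v$ computed with group size $[N^{(a_1+a_2)/2}]$. Then*
$$\mathbf P\Big\{|\hat\mu_{N,m}-\mu|\le\frac{\hat v\,(\gamma\sqrt\ell+w\,u_N(x))}{\sqrt{[N/m]}}\ \text{ for all }m\in\mathcal M\Big\}\to\exp(-e^{-x}).$$

**Remark 3.** These intervals remain valid under any data-dependent choice of $m\in\mathcal M$. In case (S), the constants $\gamma,w,\lambda$ do not depend on $d$, $\alpha$, $\tilde\sigma$ or $B$. The normalization involves iterated logarithms, and we make no claim about its accuracy for moderate $N$. The unbounded estimator of the total mass in [13] is not treated here.

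**Remark 4.** In [13], the number $n$ of groups is chosen first and $m=[N/n]$. Theorem 3.2 also holds for the maximum over these pairs $(n,m)$ with $m\in\mathcal M$. This is checked at the end of Section 4.

## 4 Proofs

*Preliminary remarks.* Write $L=\log N$. The constants $c,C$ may depend on the law of $\xi$, on $B$ and on the fixed exponents. For random vectors $Y,Y'$, let
$$\mathrm d(Y,Y')=\sup_A|\mathbf P\{Y\in A\}-\mathbf P\{Y'\in A\}|,$$
where $A$ runs over rectangles, that is, products of possibly unbounded intervals. We use two groups of known results.

**Theorem 4.1.** *Let $Y$ be a centred Gaussian vector in $\mathbb R^q$, $q\ge3$, whose coordinates have variances at least $c_0>0$. The following hold with $C$ depending only on $c_0$ and $c_1$.*

*(i)* ([6, Proposition 2.1]) *Let $V_1,\dots,V_g$ be independent centred vectors with $\mathbf E\exp(|V_{ij}|/c_1)\le2$ for all $i,j$. If $V=g^{-1/2}\sum_iV_i$ has the same covariance as $Y$, then $\mathrm d(V,Y)\le C(\log^7(qg)/g)^{1/6}$.*

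*(ii)* ([7, Proposition 2.1]) *If $Y'$ is centred Gaussian and its covariances differ from those of $Y$ by at most $\eta$, then $\mathrm d(Y,Y')\le C\sqrt\eta\,\log q$.*

*(iii)* (Nazarov's inequality, [6, Lemma A.1]) *Moving each face of a rectangle $A$ by at most $\eta$ changes $\mathbf P\{Y\in A\}$ by at most $C\eta\sqrt{\log q}$.*

**Theorem 4.2** ([12], Rice's formula in Chapter 7, and Section 11.1). *Let $X$ be a continuous centred stationary Gaussian process. Suppose that its covariance satisfies $R(s)=w^2-\lambda s^2/2+o(s^2)$ at zero, with $\lambda>0$, and $R(s)\log s\to0$ at infinity. Put $\psi(u)=\frac{\sqrt\lambda}{\pi w}e^{-u^2/2}$. Then, for $u>0$,*
$$\mathbf P\Big\{\max_{[0,T]}|X|>wu\Big\}\le2e^{-u^2/2}+T\psi(u).$$
*If $T\to\infty$ and $T\psi(u)\to\tau\in(0,\infty)$, then $\mathbf P\{\max_{[0,T]}|X|\le wu\}\to e^{-\tau}$.*

We also need a stability property of $H$. If $I\subset J$, then by exchangeability the two longest vectors of $J$ both have their indices in $I$ with probability at least $1-2|J\setminus I|/|J|$. Comparing $I$ and $I'$ with their union gives
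$$\mathbf P\{H(I)\ne H(I')\}\le2\frac{|I\triangle I'|}{|I\cup I'|},\qquad|K(I,J)-K(I',J)|\le C\frac{|I\triangle I'|}{|I\cup I'|}.\tag{4.1}$$
Since $K(I,J\setminus I)=0$, it follows that
$$|K(I,J)|\le C|I\cap J|/|J|.\tag{4.2}$$

**Lemma 4.3.** *Let $V$ be a vector with at most $N$ coordinates, each of the form $W_k$ or $Z_m-W_k$ with $k,m\in[N^\varepsilon,2N^{1-\varepsilon}]$, and each of variance at least $c_0>0$. Let $Y$ be centred Gaussian with the same covariance. Then $\mathrm d(V,Y)\le CN^{-c}$.*

*Proof.* Cut $(0,N]$ into $g=[N^{\varepsilon/4}]$ consecutive segments of length at most $2N/g$. Delete from all sums the terms whose group is not contained in one segment.

This removes at most $g$ terms from $Z_m$ and at most $gk$ terms from $W_k$. Each coordinate therefore changes by at most $CgN^{-\varepsilon/2}\le CN^{-\varepsilon/4}$. The variances are bounded by (2.3), so each covariance changes by $O(N^{-\varepsilon/4})$.

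The modified vector is $g^{-1/2}\sum_iV_i$, where $V_i$ depends only on the $i$-th segment. A segment contains at most $2N/(gm)$ disjoint groups of size $m$. The argument for (2.3) then shows that the coordinates of $V_i$ are sub-Gaussian with a bounded constant. Apply Theorem 4.1(i) to the modified vector, and undo the modification with (ii) and (iii). $\square$

*Proof of Lemma 2.1.* The variables $U_j=G(\|\xi_j\|)$ are uniform on $(0,1)$. Put $U_J=\min_{j\in J}U_j$.

**Case (S).** Let $b(u)=\mathbf P\{\xi_1/\|\xi_1\|\in B\mid U_1=u\}$. Treating $t\le m^{-1/2}$ and $t>m^{-1/2}$ separately, we find
$$\Big|\int_0^t(b(u)-\mu)\,du\Big|\le r_mt+\sqrt m\,t^2 .$$
A nonincreasing function $f\ge0$ is a mixture of indicators of intervals $(0,t)$. Hence
$$\Big|\int_0^1f(u)(b(u)-\mu)\,du\Big|\le\int_0^1f(u)(r_m+2\sqrt m\,u)\,du.\tag{4.3}$$
With $f(u)=k(1-u)^{k-1}$ this gives $\mu_k=\mu+O(r_m)$ for all $k\ge m$.

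Let $q=|I\cup J|$. The index of the longest vector of $I\cup J$ is uniform and independent of that vector. The event that this index lies in $I\cap J$ therefore contributes $\mu_q|I\cap J|/q$ to $\mathbf EH(I)H(J)$.

Let $\Omega$ be the event that the index lies in $I\setminus J$, and suppose that $i=|I\setminus J|\ge1$. Condition on $(\xi_j)_{j\in J}$ and apply (4.3) to $f(u)=i(1-u)^{i-1}\mathbf 1\{u<U_J\}$. As $\mathbf EU_J\le1/m$, we obtain
$$\begin{aligned}\mathbf E[H(I)H(J);\Omega]&=\mu\,\mathbf E[H(J);\Omega]+O(r_m)\\&=\mu\Big(\mu_{|J|}-\frac{|J|}q\mu_q\Big)+O(r_m)=\mu^2\frac iq+O(r_m).\end{aligned}$$
The set $J\setminus I$ is handled in the same way. Adding the three contributions gives
$$\operatorname{Cov}(H(I),H(J))=\mu(1-\mu)\,|I\cap J|/q+O(r_m).$$

**Case (T).** Attach to the indices $j$ independent unit-rate Poisson processes on $(0,\infty)$, the $j$-th having first point $-\log(1-U_j)$. Label each point by its index. Let $x_1<x_2$ be the first two points with labels in $I$, and $y_1<y_2$ the first two with labels in $J$.

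Outside an event of probability at most $1/m+2/\sqrt m$, the points $x_1,x_2$ have different labels and $x_2\le m^{-1/2}$. The two smallest $U_j$ with $j\in I$ are then $1-e^{-x_1}$ and $1-e^{-x_2}$. Their ratio is within $x_2$ of $x_1/x_2$, and within $e(\|\xi_I^{(2)}\|)$ of $H(I)^\alpha$. Thus $|H(I)^\alpha-x_1/x_2|\le r_m$.

The ratio $x_1/x_2$ is uniform, and $|y^p-z^p|\le\max(1,p)\,|y-z|\,z^{\min(p-1,0)}$ for $y,z\in(0,1]$. Consequently
$$\mathbf E|H(I)-(x_1/x_2)^p|\le Cr_m,$$
and likewise for $J$. It remains to show that the product $\Pi=((x_1/x_2)^p-\mu)((y_1/y_2)^p-\mu)$ has mean $v^2\rho(I,J)$.

In a homogeneous Poisson process with i.i.d. labels, the ratio of the first two points is independent of all the labels and of the points from the second onwards. If the label of $x_1$ is in $I\setminus J$, then $y_1/y_2$ does not involve $x_1$. This event therefore contributes zero to $\mathbf E\Pi$. For the same reason, so does the event that the label of $x_1$ is in $I\cap J$ and that of $y_1$ is in $J\setminus I$.

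On the remaining event, $x_1=y_1$. The two ratios are then $V$ and $Vz$, where $z=\min(x_2,y_2)/\max(x_2,y_2)$, and $V$ is uniform and independent of $z$ and of the labels. Hence
$$\mathbf E\Pi=v^2\,\mathbf E[z^p;\ x_1=y_1].$$
The event $\{x_1=y_1,\ x_2=y_2\}$ has probability $|I\cap J|^2/|I\cup J|^2$. On $\{x_1=y_1,\ x_2<y_2\}$, the pair $(x_2,y_2)$ has density
$$|I\cap J|\,|I\setminus J|\,|J|\;x\,e^{-|I\setminus J|x-|J|y},\qquad0<x<y .$$
Substituting $x=zy$ and integrating in $y$ gives the first integral in (2.1). The second follows by symmetry. $\square$

*Proof of Proposition 2.2.* For $s\ge0$ put $x=e^{-s/2}$ and $y=e^{s/2}$, and write $\rho=\varphi(|I\setminus J|,|J\setminus I|,|I\cap J|)$. Separating nested from partly overlapping intervals, we get
$$R(s)=(y-x)\,\varphi(0,y-x,x)+2\int_0^x\varphi(x-t,y-t,t)\,dt.\tag{4.4}$$
The function $\varphi$ is smooth near all the arguments that occur here, so $R$ is smooth on $[0,\infty)$.

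At $s=0$, the first term of (4.4) has derivative $1$, and the upper limit of the integral contributes $-1$. The integrand has derivative $0$, because $\varphi$ is symmetric in its first two variables. Thus $R'(0+)=0$. Since $R$ is even, the stated expansion holds with $\lambda=-R''(0+)$.

For $p=0$, formula (4.4) equals $(x+y)\{2\log(1+x/y)-x/y\}$, which gives the constants in case (S). In general, (2.2) yields $0<w^2\le4\log2-2<1$ and
$$0\le R(s)\le\frac1y\int_{\mathbb R}\big|[0,x]\cap[t,t+y]\big|\,dt=e^{-s/2}.$$

By Lemma 2.1, scaling and continuity, $\rho$ inherits the Lipschitz bound in (4.1). Let $s=\log(k'/k)$. Counting the pairs of groups with a given offset, we have
$$\operatorname{Cov}(W_k,W_{k'})=\frac1{\sqrt{kk'}}\sum_{-k'<j<k}\big(1+O(k'/N)\big)K((0,k],(j,j+k']).$$
Replacing $K$ by $\rho$ and the sum by an integral shows that this differs from $R(s)$ by at most $Ce^{s/2}(r_k+k'/N)$. By (4.2), the difference is also at most $Ce^{-s/2}$. The geometric mean of these two bounds is (2.4). The same Riemann sum with $k'=k$ gives $w_k^2=w^2+O(r_k)$, while $c_k(0)=1+O(r_k)$.

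By (2.4), $R$ is a limit of covariance kernels, hence positive definite. If $\lambda$ were zero, Bochner's theorem would force $R$ to be constant, which it is not. Since $\lambda$ is finite, $X$ has a mean-square derivative of variance $\lambda$ and a version with absolutely continuous paths. $\square$

The next lemma explains the oscillations. When $m$ is replaced by $m'$, the $i$-th boundary between groups moves by $i(m'-m)$. If the last boundary moves by many group lengths, all relative positions of the two partitions occur about equally often.

**Lemma 4.4.** *Let $k=k_j\in[N^\varepsilon,N^{1-\varepsilon}]$ and $D_m=Z_m-W_k$. For $m<m'$ in $\Delta_j$, put $\theta=(m'-m)N/k^2$. Then, uniformly,*
$$\operatorname{Var}D_m=\gamma_k^2+O(\delta),\qquad\operatorname{Cov}(D_m,D_{m'})=O(\delta+1/\theta),\qquad\operatorname{Var}(D_m-D_{m'})=O(\delta+\theta).$$

*Proof.* Note that $1/k+k/N=O(\delta)$. By (4.1), changing the length of a group by $O(\delta k)$ changes its covariances by $O(\delta)$. In particular,
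$$\operatorname{Var}Z_m=c_m(0)=c_k(0)+O(\delta),\qquad w_m^2=w_k^2+O(\delta).$$

Let $I$ be a group of length $k$ or $m$, at distance at least $k$ from both ends of the sample. Then $\sum_{i=0}^{N-k}K(I,(i,i+k])=k(w_k^2+O(\delta))$. The other groups form a fraction $O(k/N)$ of the total. Hence
$$\operatorname{Var}W_k=w_k^2+O(\delta),\qquad\operatorname{Cov}(Z_m,W_k)=w_k^2+O(\delta).\tag{4.5}$$

For integer $t$, let $F(t)=\sum_{i\in\mathbb Z}c_m(t-im)$. This function is bounded and $m$-periodic. Its mean over a period is $w_m^2$, and $F(0)=c_m(0)$. By (4.1), $|F(t)-F(t')|\le C|t-t'|/k$.

Put $\eta=m'-m$ and $n'=[N/m']$. The group $(im',(i+1)m']$ meets at most three groups of size $m$. Shorten it to $(im',im'+m]$. We see that, except for $O(1)$ values of $i$ at the end of the sample, the sum of its $K$-covariances with the groups of size $m$ is
$$F(im')+O(\delta)=F(i\eta)+O(\delta).$$
Since $\eta=O(\delta k)$, it follows that
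$$\operatorname{Cov}(Z_m,Z_{m'})=\frac1{n'}\sum_{i=0}^{n'-1}F(i\eta)+O(\delta)=\frac1{n'\eta}\sum_{t=0}^{n'\eta-1}F(t)+O(\delta).$$
Here $n'\eta/m$ is of order $\theta$. The last average equals $w_m^2+O(1/\theta)$ by periodicity, and also $c_m(0)+O(\theta)$ by the Lipschitz bound. Together with (4.5), this proves the lemma. $\square$

*Proof of Theorem 2.3.* Fix a window and put $k=k_j$ and $M=\min(k,N/k)$. The window has $\delta k(1+o(1))$ elements, and $\varepsilon L\le\log M\le L$. Let $(Y_m)_{m\in\Delta_j}$ be centred Gaussian with the covariance of $(D_m)$.

There are $O(L^5)$ windows, and $\gamma_k\to\gamma>0$. By Lemma 4.3 and the symmetry of $Y$, it suffices to prove that
$$\mathbf P\Big\{\big|\max_mY_m-\gamma_k\sqrt{2\log M}\big|>C\frac{\log L}{\sqrt L}\Big\}=O(L^{-10}).\tag{4.6}$$

For the upper bound, take an arithmetic progression in $\Delta_j$ starting at $k$, with step $\lceil\delta k^2/N\rceil$. It has at most $3M$ points. By Lemma 4.4 and a union bound, the maximum of $Y$ over these points is at most
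$$(\gamma_k+C\delta)\sqrt{2\log M+20\log L},$$
except with probability $O(L^{-10})$. Every other $m$ has a neighbour $m'$ in the progression with $\theta\le\delta$, so that $\operatorname{Var}(Y_m-Y_{m'})\le C\delta$. There are at most $N$ such increments. With probability $1-O(1/N)$, all of them are at most $C\sqrt{\delta L}=CL^{-3/2}$.

For the lower bound, take a progression with step $\lceil k^2/(\delta N)\rceil$. It has $q\ge c\delta^2M$ points, and any two of them have $\theta\ge1/\delta$. The corresponding $Y_m$ have correlations at most $\kappa=C\delta$. By Slepian's inequality, the maximum of their standardized versions is stochastically at least
$$\sqrt{1-\kappa}\,\max_{1\le i\le q}g_i+\sqrt\kappa\,g_0,$$
where the $g_i$ are independent standard normal variables. For $u=\sqrt{2\log M-20\log L}$ we have $q\,\mathbf P\{g_1>u\}\ge cL^{3/2}$. Thus $\max_{1\le i\le q}g_i>u$ and $|g_0|\le\sqrt L$, except with probability $O(N^{-1/2})$.

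Finally, $\sqrt{2\log M\pm20\log L}=\sqrt{2\log M}+O(\log L/\sqrt L)$, and (4.6) follows. $\square$

*Proof of Lemma 2.4.* By (2.3),
$$\mathbf P\{|Z_m|>v^{-1}\sqrt{3\varepsilon L}\}\le2N^{-6\varepsilon}.\tag{4.7}$$
A union bound settles the sizes $m\le N^\varepsilon$.

Divide the integers of $[N^{1-\varepsilon},N]$ into $O(LN^{4\varepsilon})$ cells $[k,k']$ with $k'\le(1+N^{-4\varepsilon})k$. Fix a cell and an index $i\le[N/k']\le N^\varepsilon$. For every $m$ in the cell, the $i$-th group lies between
$$I_i^-=((i-1)k',ik]\qquad\text{and}\qquad I_i^+=((i-1)k,ik'].$$
Call $i$ bad if one of the two longest vectors of $I_i^+$ has its index outside $I_i^-$. This has probability at most $4N^{-3\varepsilon}$. If $i$ is not bad, the statistic of the $i$-th group is constant on the cell.

For large $N$, the sets $I_i^+$ with indices of equal parity are disjoint. Five bad indices include three of equal parity, so they occur with probability at most $(4N^{-2\varepsilon})^3$. Hence, with probability tending to one, every cell has at most four bad indices. By (4.7), we may also assume that $|Z_k|\le v^{-1}\sqrt{3\varepsilon L}$ at the left end $k$ of every cell.

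Within a cell, $[N/m]$ varies by at most one, and $N^\varepsilon|\mu_m-\mu_k|\le1$ by (4.1). The centred sums defining $Z_m$ and $Z_k$ therefore differ by $O(1)$. So $|Z_m|\le\sqrt2\,|Z_k|+C$, and the lemma follows. $\square$

*Proof of Theorem 3.1.* We first record three facts, with $j$ running over the indices such that $N^{\varepsilon/2}\le k_j\le N^{1-\varepsilon/2}$.

Since $\log G(x)\sim-\alpha\log x$, condition (3.1) gives $r_{k_j}=o((L\log L)^{-1/2})$ uniformly. Proposition 2.2 and Theorem 2.3 then yield
$$\max_j\Big|\max_{m\in\Delta_j}|Z_m|-|W_{k_j}|-\gamma h_{k_j}\Big|=o_P\big((\log L)^{-1/2}\big).\tag{4.8}$$

The vectors $(W_{k_j})$ and $(X(s_j))$ have $O(L^5)$ coordinates. By (2.4) and the Lipschitz continuity of $R$, their covariances differ by $O(L^{-1/4})$. Lemma 4.3 and Theorem 4.1(ii) give
$$\mathrm d\big((W_{k_j})_j,(X(s_j))_j\big)\to0.\tag{4.9}$$

Since $\mathbf E\int_{-L}^LX'(s)^2ds=2\lambda L$, the Cauchy–Schwarz inequality gives
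$$\sup\{|X(s)-X(s')|:\ s,s'\in[-L,L],\ |s-s'|\le2\delta\}=O_P(L^{-3/2}).\tag{4.10}$$

Now let $J=[\delta^{-1}\log(m_1/m_0)]\ge1$. The function $h_m$ varies by $O(\delta)$ on a window. By (4.8), the first maximum in the theorem lies between $\max_{0\le j<J}|W_{k_j}|$ and $\max_{0\le j\le J}|W_{k_j}|$, up to an error $o_P((\log L)^{-1/2})$.

By (4.9), we may replace $W_{k_j}$ by $X(s_j)$ in the distribution functions of both bounds. By (4.10), both resulting maxima are within $O_P(L^{-3/2})$ of the continuous maximum. Theorem 4.1(iii), with $q=O(L^5)$, shows that errors of these sizes change the distribution functions by $o(1)$, uniformly. $\square$

*Proof of Theorem 3.2.* Take $m_0=N^a$, and put $t(m)=T^{-1}\log(m/m_0)$ and $t_j=s_j/T$. Let $x(\cdot)$ be a real step function on $E$ with finitely many steps. We shall prove that
$$\mathbf P\big\{|Z_m|\le\gamma\sqrt\ell+w\,u_N(x(t(m)))\text{ for all }m\in\mathcal M\big\}\to\exp\Big(-\frac1\nu\int_Ee^{-x(t)-|t|}dt\Big).\tag{4.11}$$
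Direct substitution shows that, for fixed $y$,
$$T\psi(u_N(y))\to e^{-y}/\nu.\tag{4.12}$$

**Step 1: reduction to the sliding statistics.** Choose $\varepsilon<\min(a,1-a)$ so small that $4v^{-1}\sqrt{\varepsilon L}<\gamma\sqrt\ell$. By Lemma 2.4, the sizes outside $[N^\varepsilon,N^{1-\varepsilon}]$ may be ignored.

On the remaining windows that meet $\mathcal M$, we have $h_{k_j}=\sqrt{\ell-2|s_j|}+O(\delta)$. By concavity,
$$\gamma\sqrt{\ell-2|s_j|}\le\gamma\sqrt\ell-\frac{w|t_j|}{\sqrt{\log\ell}},$$
with equality up to $O(\ell^{-1/2})$ when $t_j$ stays bounded.

Only a bounded number of windows contain a jump of $x(\cdot)$ or an end of the range. These may be ignored by (4.8), because $W_{k_j}=O_P(1)$ while $u_N(y)\to\infty$.

The function $u_N$ is affine with slope $(\log\ell)^{-1/2}$. Fix $\eta\in(0,1)$. By (4.8), with probability tending to one, the inequalities in (4.11) on each remaining window follow from
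$$|W_{k_j}|\le w\,u_N\big(x(t_j)+|t_j|-\eta\big).\tag{4.13}$$
For bounded $t_j$, they in turn imply (4.13) with $+\eta$ in place of $-\eta$.

**Step 2: distant windows.** Put $y=\min_tx(t)-1$. For large $N$ and all $i\ge0$, we have $u_N(y+i)^2\ge u_N(y)^2+i$. Fix an integer $i_0\ge1$. Apply (4.9), and then the inequality of Theorem 4.2 to the intervals $\pm[iT,(i+1)T]$ with $i\ge i_0$. By (4.12), the probability that (4.13) fails for some $|t_j|\ge i_0$ is at most
$$o(1)+Ce^{-y}\sum_{i\ge i_0}e^{-i/2}.$$
This is small when $i_0$ is large.

**Step 3: central windows.** Let $A_1,\dots,A_q$ be disjoint compact intervals of positive length. The covariances between values of $X$ on different sets $TA_i$ are at most $e^{-cT}$. By (4.9) and Theorem 4.1(ii), the variables $W_{k_j}$ with $t_j$ in different $A_i$ may be replaced by values of independent copies of $X$. Then (4.10), (4.12) and Theorem 4.2 give
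$$\mathbf P\big\{|W_{k_j}|\le w\,u_N(y_i)\text{ whenever }t_j\in A_i,\ 1\le i\le q\big\}\to\exp\Big(-\frac1\nu\sum_{i=1}^q|A_i|e^{-y_i}\Big).$$
The case $q=1$ shows that an exceedance on a short interval is unlikely, so the formula extends to adjacent intervals.

Now approximate $x(t)+|t|\pm\eta$ from above and below by step functions on $E\cap[-i_0,i_0]$. Letting $\eta\to0$ and $i_0\to\infty$, and using Steps 1 and 2, we obtain (4.11).

**Step 4: the maximum and its location.** Partition $E$ into finitely many intervals $A_i$ of positive length, and put $\pi_i=\nu^{-1}\int_{A_i}e^{-|t|}dt$, so that $\sum_i\pi_i=1$. By (4.11), the normalized maxima over the sets $\{m:t(m)\in A_i\}$ converge jointly to independent variables with distribution functions $\exp(-\pi_ie^{-x})$. The probability that the $i$-th limit is the largest and does not exceed $x$ is
$$\int_{-\infty}^x\pi_ie^{-y}\exp(-e^{-y})\,dy=\pi_i\exp(-e^{-x}).$$
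This is the assertion. $\square$

*Proof of Corollary 3.3.* The hypothesis implies (3.1). It also implies $\mu_m-\mu=O(m^{-\zeta})$, as we now check.

In case (S), we have $|\int_0^t(b(u)-\mu)\,du|\le Ct^{1+\zeta}$. The argument for (4.3) gives $|\mu_m-\mu|\le C\,\mathbf EU_I^\zeta=O(m^{-\zeta})$, where $|I|=m$.

In case (T), given $\|\xi_I^{(2)}\|=x$, the largest norm is distributed as $\|\xi\|$ conditioned to exceed $x$. Hence $|\mu_m-\mu|\le\mathbf E\,e(\|\xi_I^{(2)}\|)$. This is $O(m^{-\zeta})$, because $G(\|\xi_I^{(2)}\|)$ is the second smallest of $m$ uniform variables.

As $a_1>1/(1+2\zeta)$, we get $\sqrt{N/m}\,|\mu_m-\mu|=O(N^{-c})$ uniformly on $\mathcal M$. In both cases $v$ is a smooth function of $\mu$, so $\hat v/v=1+O_P(N^{-c})$. Neither error affects the limit in Theorem 3.2. $\square$

*Proof of Remark 4.* Near $k$, the set of values $[N/n]$ has gaps $O(1+k^2/N)$. The separated points used for the lower bound in (4.6) can therefore be chosen in this set, still with $q\ge c\delta^2M$. So Theorem 2.3 holds when $m$ is restricted to these values.

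If $m=[N/n]$, then $0\le[N/m]-n\le n/m$. The standardized estimator based on $n$ groups differs from $Z_m$ by a weighted sum of independent bounded centred variables, whose squared weights add up to $O(1/m)$. By Hoeffding's inequality, this difference is $O_P(N^{-\varepsilon/3})$ uniformly over the pairs with $m\ge N^\varepsilon$.

For $m<N^\varepsilon$ we have $n\ge[N/m]/2$, and the maximal form of Hoeffding's inequality gives the bound of Lemma 2.4. The proof of Theorem 3.2 now applies unchanged. $\square$
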